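\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{D_{\mathrm{KL}}^{\pi}}
\newcommand{\br}[1]{\llbracket #1\rrbracket}
\newcommand{\w}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\iso}{iso}

\title{Conditionally tight logarithmic approximation bounds for max-min-max factorization of Markov chains with product stationary distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

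\begin{abstract}
We study the max-min-max problem of Lai and Choi. Its input consists of $n$ transition matrices with a common stationary distribution $\pi$ on a $d$-dimensional product space. The task is to choose a partition of the coordinates, under a cardinality constraint, that attains
\[
\max_{S}\ \min_{Q\in\mathcal F(S)}\ \max_{i\in\br n}\ \D(P_i\|Q),
\]
where $\mathcal F(S)$ consists of the chains that factorize along the partition. For product $\pi$ and $2\le k\le n$, we obtain approximation ratio $O(\ln n/\ln k)$ from $n^k\,\mathrm{poly}(d)$ evaluations of the dual objective. If detecting a planted clique in an $N$-vertex graph requires time $N^{\Omega(\log N)}$, this trade-off is optimal up to a constant factor: for every fixed $k\ge2$, running time $O((nd)^k)$ forces ratio $\Omega(\ln n/\ln k)$. Assuming instead that NP has no randomized quasi-polynomial time algorithms, we exclude polynomial-time ratio $(\ln n)^{1-\varepsilon}$, already on $\{0,1\}^d$. Both lower bounds hold for uniform $\pi$ and for families in which every chain factorizes exactly. For non-product $\pi$, the objective need not be submodular, and ratio $d^{1-\varepsilon}$ is NP-hard even for a single chain.
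\end{abstract}

\section{Introduction}

When a single factorizable Markov chain has to stand in for a whole family of multivariate chains, the information lost depends on how the coordinates are grouped. Lai and Choi \cite{LC} showed that, for a fixed grouping $S$, the minimax loss is the maximum of a concave function $f(S,\cdot)$ of mixture weights $\w$. They then posed the problem of maximizing over $S$ as well, and proposed to alternate subgradient steps in $\w$ with greedy steps in $S$. When the stationary distribution is a product, each half of this problem is tractable: one is a concave program, and the other is a submodular maximization with a constant-factor approximation. This paper asks how well the two halves can be solved together. Under complexity assumptions stated below, the loss in approximation is logarithmic in the number of chains.

\paragraph{Related works.}
Information projections onto factorizable chains and the submodularity of entropy rates are developed in \cite{CWW}, and \cite{LC2} applies them to partition selection for one chain. For a family of chains, the guarantee in \cite[Theorem 6.3]{LC} compares the output with the optima for the weights that the algorithm happens to visit. It also carries an additive error that does not vanish as the number of inner iterations grows. We know of no published multiplicative guarantee or superconstant lower bound for the joint problem. Constant ratios are known for sums of a continuous submodular function and a concave function of the same variable \cite{MFK}, which is a different structure. The restriction of a channel to few inputs is studied in \cite{Egger}.

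Several of our tools come from elsewhere. The sampling step in Section \ref{sec:alg} is the contrastive lower bound on mutual information \cite{Oord,Poole}, and the factor $\ln k/\ln n$ appears for the uniform measure in an entropy inequality of Bristiel and Caputo \cite[Theorem 1.1]{BC}. Section \ref{sec:planted} uses randomized graph products \cite{BS} in the way that \cite{MRS} applies them to planted cliques. Section \ref{sec:worst} uses curves through query points \cite{ALMSS}, the list-decoding view of low-degree testing \cite{ASu}, and random subsampling of tests \cite{Z96}.

The results and the layout of the paper are as follows.

\paragraph{Problem setup.}
Section \ref{sec:prelim} defines the problem and introduces \emph{flip instances}, in which $\pi$ is uniform and each chain flips a prescribed set of bits. Each such chain factorizes along every partition, so the whole loss comes from the minimax over the family.

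\paragraph{An algorithm.}
In Section \ref{sec:alg} we assume that $\pi$ is a product. Enumerating the uniform mixtures of $k$ chains and solving a submodular problem for each gives ratio $44\ln(12n)/\ln k$ (Theorem \ref{thm:alg}).

\paragraph{A matching lower bound.}
In Section \ref{sec:planted} we assume that planted clique detection requires time $N^{\Omega(\log N)}$. We prove that there is a constant $c_1>0$ such that, for every $k\ge2$, no algorithm with running time $O((nd)^k)$ has ratio $c_1\ln n/\ln k$ (Theorem \ref{thm:planted}). Under this hypothesis, no way of interleaving weight updates with greedy steps improves on enumeration by more than a constant factor in the worst case. The hard instances have coordinate alphabets of size at most $2n$.

\paragraph{A worst-case lower bound on the hypercube.}
Section \ref{sec:worst} treats binary coordinates under a worst-case assumption. Unless NP has randomized quasi-polynomial time algorithms, no polynomial-time algorithm has ratio $(\ln n)^{1-\varepsilon}$ (Theorem \ref{thm:worst} and Corollary \ref{cor:worst}). The main step is an encoding under which the minimax loss detects the logarithm of the number of tests that can be passed simultaneously.

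\paragraph{Non-product stationary distributions.}
Section \ref{sec:nonproduct} shows that the product assumption cannot be dropped. Without it, ratio $d^{1-\varepsilon}$ is NP-hard for $n=1$ (Theorem \ref{thm:nonproduct}). The same construction shows that the submodularity stated for general $\pi$ in \cite[Lemma 6.1]{LC} needs an additional hypothesis.

\section{Preliminaries}\label{sec:prelim}

\subsection{Projections and the max-min-max problem}

Write $\br d=\{1,\dots,d\}$, and let $\mathcal S_n$ be the probability simplex in $\mathbb R^n$. Let $\pi$ be a positive distribution on a finite space $\mathcal X^{(1)}\times\dots\times\mathcal X^{(d)}$, and let $P_1,\dots,P_n$ be $\pi$-stationary transition matrices. We put
\[
\D(P\|Q)=\sum_{x,y}\pi(x)P(x,y)\ln\frac{P(x,y)}{Q(x,y)},\qquad
\overline P(\w)=\sum_{i=1}^n w_iP_i\quad(\w\in\mathcal S_n).
\]
If $X\sim\pi$ and $Y\sim P(X,\cdot)$, the \textbf{projection} $P^{(A)}$ onto $A\subseteq\br d$ is the conditional law of $Y^A$ given $X^A$. Its \textbf{entropy rate} is $H(P^{(A)})=H(Y^A\mid X^A)$. Projection commutes with averaging. Entropies are in nats, and $0\ln0=0$.

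An instance also specifies disjoint \textbf{ground blocks} $V_1,\dots,V_{m-1}\subseteq\br d$, with union $V$, and a budget $l$. A set $S\subseteq V$ is \textbf{feasible} if $|S|\le l$. It determines the partition
\[
S_j=S\cap V_j\quad(j<m),\qquad S_m=\br d\setminus S,
\]
in which empty blocks are allowed. Let $\mathcal F(S)$ be the set of tensor products of transition matrices on these blocks. The dual objective is
\begin{equation}\label{eq:f}
f(S,\w)=\sum_{i=1}^n w_i\,\D\bigl(P_i\,\|\otimes_{j=1}^m\overline P(\w)^{(S_j)}\bigr)
=\sum_{j=1}^m H\bigl(\overline P(\w)^{(S_j)}\bigr)-\sum_{i=1}^n w_iH(P_i).
\end{equation}
By \cite[Theorem 3.2]{LC}, $\min_{Q\in\mathcal F(S)}\max_i\D(P_i\|Q)=\max_{\w}f(S,\w)$. The max-min-max problem of \cite[Section 6]{LC} is therefore
\[
\OPT=\max\{f(S,\w):\ S\text{ feasible},\ \w\in\mathcal S_n\}.
\]
An algorithm has \textbf{ratio} $\rho$ if, with probability at least $2/3$, it returns a feasible $S$ and weights $\w$ with $f(S,\w)\ge\OPT/\rho$. In the lower bounds, the ratio is required only when $n$ (or $d$, in Section \ref{sec:nonproduct}) is sufficiently large.

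For $a\in[0,\infty)^n$ let $\Ent_\w(a)=\sum_iw_ia_i\ln a_i-\bar a\ln\bar a$, where $\bar a=\sum_iw_ia_i$. The next lemma collects known properties of $f$ \cite{CWW,LC}. We include the proof to show where the product assumption enters.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item For every $S$,
\begin{equation}\label{eq:decomp}
f(S,\w)=\sum_{i}w_if(S,\mathbf e_i)+\sum_{j=1}^m\sum_{x,y}\pi^{(S_j)}(x)\,\Ent_\w\Bigl(\bigl(P_i^{(S_j)}(x,y)\bigr)_{i\in\br n}\Bigr),
\end{equation}
where $\mathbf e_i$ is the $i$-th vertex of $\mathcal S_n$. In particular, $f(S,\cdot)$ is non-negative and concave.
\item If $\pi$ is a product distribution, then $f(\cdot,\w)$ is submodular on the subsets of $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Equation \eqref{eq:decomp} follows from the second expression in \eqref{eq:f}. Each $f(S,\mathbf e_i)$ is a KL divergence, and $\Ent_\w(a)$ is non-negative and concave in $\w$.

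For product $\pi$ we have $H(Y^A\mid X^A)=H(X^A,Y^A)-\sum_{e\in A}H(X^e)$, which is submodular in $A$. Submodularity is preserved under the substitutions $A=S\cap V_j$ and $A=\br d\setminus S$, and under sums.
\end{proof}

\subsection{Flip instances}

A \textbf{flip instance} has $\mathcal X^{(e)}=\{0,1\}^b$ for all $e$, uniform $\pi$, and chains
\[
P_i(x,x\oplus z_i)=1,\qquad i\in\br n,
\]
where the vectors $z_1,\dots,z_n$ are listed in the input. It is \textbf{binary} if $b=1$. Each $P_i$ is reversible and is a tensor product of $d$ one-coordinate chains.

Let $\theta\sim\w$ and $Z=z_\theta$. Then $\overline P(\w)^{(A)}$ is the random walk with increment $Z^A$, and $H(P_i)=0$. Hence \eqref{eq:f} becomes
\begin{equation}\label{eq:flip}
f(S,\w)=\sum_{j=1}^{m-1}H(Z^{S_j})+H(Z^{S_m}),\qquad 0\le H(Z^{S_m})\le\ln n.
\end{equation}
Thus $f$ can be evaluated to polynomially many digits in polynomial time.

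\begin{remark}[Distinct and ergodic chains]
We allow repetitions among the $z_i$. They can be removed by appending coordinates outside $V$ that spell out $i$. This changes only $H(Z^{S_m})$, for which we use nothing beyond the bounds in \eqref{eq:flip}.

One can also flip every bit independently with an additional probability $\eta$. The chains remain reversible products and now have positive entries. Each $H(Z^{S_j})$ is replaced by the mutual information between $\theta$ and the noisy increment on $S_j$. So $f$ does not increase, and it decreases by at most the entropy of the noise, which is below $1$ for a suitable inverse polynomial $\eta$. The lower bounds of Sections \ref{sec:planted} and \ref{sec:worst} therefore also hold for such chains.
\end{remark}

\subsection{Some results and a hypothesis from complexity theory}

For a finite field $\F$ and $G:\F^\mu\to\F$, define
\[
\agr(G)=\E_{a,a'\in\F^\mu}\ \max_{p}\ \Pr_{s\in\F}\bigl[G(a+sa')=p(s)\bigr],
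\]
where $a,a',s$ are uniform and $p$ ranges over univariate polynomials of degree at most $\mu$.

\begin{theorem}[Known results]\label{thm:known}
\begin{enumerate}
\item\label{it:BF} \textup{\cite{BF}} A non-negative submodular function can be maximized under a constraint $|S|\le l$, within a factor $e$, by a deterministic algorithm using polynomially many evaluations and arithmetic operations.
\item\label{it:PCP} \textup{\cite{ASa,ALMSS}} There is $\gamma\in(0,1)$ for which it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses. We call the latter $\gamma$-unsatisfiable.
\item\label{it:LDT} \textup{\cite{ASu}; see also \cite{HKSS}.} There is an absolute constant $C\ge1$ with the following property. If $\mu\ge2$, $0<\epsilon\le1/2$, $|\F|\ge(\mu/\epsilon)^C$ and $\agr(G)\ge\epsilon$, then some polynomial of total degree at most $\mu$ agrees with $G$ on at least an $\epsilon^C$ fraction of $\F^\mu$.
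\item\label{it:IS} \textup{\cite{Hastad,Z07}} For every $\varepsilon>0$, it is NP-hard to approximate the independence number of a $d$-vertex graph within $d^{1-\varepsilon}$.
\end{enumerate}
\end{theorem}

Item \eqref{it:LDT} is a weak form of the line-point test, with degree and dimension both equal to $\mu$. The degenerate direction $a'=0$ has probability $|\F|^{-\mu}$ and is absorbed in $C$.

The following assumption is used only in Section \ref{sec:planted}. It is the Strongish Planted Clique Hypothesis of \cite{MRS}, with the time bound read as $N^{\Omega(\log N)}$.

\begin{hypothesis}\label{hyp}
There are $\delta\in(0,1/2)$ and $c\in(0,1]$ such that no randomized algorithm with running time $O(N^{c\log_2N})$ distinguishes $G(N,1/2)$ from $G(N,1/2)$ with a clique planted on $\lceil N^\delta\rceil$ random vertices, with error at most $1/3$ in each case for all large $N$.
\end{hypothesis}

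\section{An enumeration-greedy algorithm}\label{sec:alg}

Let $\mathcal W_k$ be the set of weights $(\mathbf e_{i_1}+\dots+\mathbf e_{i_k})/k$ with $i_1,\dots,i_k\in\br n$, so that $|\mathcal W_k|\le n^k$. We first bound the loss from restricting the weights to this set.

\begin{lemma}\label{lem:sample}
For every $\pi$, every $S$ and $2\le k\le n$,
\[
\max_{\w\in\mathcal W_k}f(S,\w)\ \ge\ \frac{\ln k}{16\ln(12n)}\,\max_{\w\in\mathcal S_n}f(S,\w).
\]
\end{lemma}

\begin{proof}
Let $\w$ be the midpoint of a maximizer and the uniform weights. Then $w_i\ge1/(2n)$, and $f(S,\w)$ is at least half the maximum by Lemma \ref{lem:basic}. Let $\widehat\w\in\mathcal W_k$ be the empirical distribution of $k$ independent samples from $\w$, and put $\lambda=\ln k/(8\ln(12n))\le1/8$. The linear term of \eqref{eq:decomp} is non-negative and is preserved in expectation. It therefore suffices to prove
\begin{equation}\label{eq:ent}
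\E\Ent_{\widehat\w}(a)\ge\lambda\Ent_\w(a)\qquad\text{for all non-zero }a\in[0,\infty)^n.
\end{equation}

By homogeneity assume $\sum_iw_ia_i=1$, so that $a_i\le2n$. Let $A_1,\dots,A_k$ be the sampled values of $a$. Jensen's inequality in $A_2,\dots,A_k$ gives
\[
\E\Ent_{\widehat\w}(a)=\E\Bigl[A_1\ln\frac{kA_1}{A_1+\dots+A_k}\Bigr]\ge\E\Bigl[A_1\ln\frac{kA_1}{A_1+k-1}\Bigr]=\E\phi(A_1),
\]
while $\Ent_\w(a)=\E\psi(A_1)$. Here
\[
\phi(x)=x\ln\frac{kx}{x+k-1}-\frac{k-1}{k}(x-1),\qquad \psi(x)=x\ln x-x+1 .
\]
The function $\phi-\lambda\psi$ and its derivative vanish at $1$, and
\[
(\phi-\lambda\psi)''(x)=\frac1x\Bigl(\frac{(k-1)^2}{(x+k-1)^2}-\lambda\Bigr).
\]
Since $\lambda<1/4$, there is $x_0>1$ such that $\phi-\lambda\psi$ is convex, hence non-negative, on $[0,x_0]$, and concave on $[x_0,\infty)$. At $x=12n$ we have
\[
\phi(x)\ge x\Bigl(\ln k-1+\frac1k\Bigr)-k\ge x\Bigl(\frac{\ln k}4-\frac1{12}\Bigr)\ge\frac{x\ln k}{8}\ge\lambda\psi(x),
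\]
using $2\le k\le n$ and $\psi(x)\le x\ln x$. Hence $\phi\ge\lambda\psi$ on $[0,12n]$, which proves \eqref{eq:ent}.
\end{proof}

\begin{algorithm}[H]
\caption{Enumeration-greedy algorithm}\label{alg}
\KwIn{Access to $f$; ground blocks; budget $l$; an integer $2\le k\le n$.}
\KwOut{A feasible set and a weight vector.}
\For{$\w\in\mathcal W_k$}{
Compute a feasible $S_\w$ by applying Theorem \ref{thm:known}\eqref{it:BF} to $f(\cdot,\w)$.
}
\Return the pair $(S_\w,\w)$ with the largest value of $f$.
\end{algorithm}

\begin{theorem}[Ratio of Algorithm \ref{alg}]\label{thm:alg}
Let $\pi$ be a product distribution and $2\le k\le n$. Algorithm \ref{alg} uses $n^k\,\mathrm{poly}(d)$ evaluations of $f$ and has ratio at most $44\ln(12n)/\ln k$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:sample} to an optimal set $S^*$, and let $\w\in\mathcal W_k$ attain the maximum on its left side. By Lemma \ref{lem:basic}, $f(\cdot,\w)$ is non-negative and submodular. Hence $f(S_\w,\w)\ge f(S^*,\w)/e$. Finally, $16e<44$.
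\end{proof}

\section{A matching lower bound from planted cliques}\label{sec:planted}

The logarithm in Theorem \ref{thm:alg} arises because a block that tells $K$ chains apart contributes $\ln K$ to $f$. We now hide a large set of chains that many blocks tell apart simultaneously.

\begin{theorem}[Optimality of the trade-off]\label{thm:planted}
Assume Hypothesis \ref{hyp}. There is $c_1>0$ such that, for every integer $k\ge2$, no randomized algorithm with running time $O((nd)^k)$ has ratio $c_1\ln n/\ln k$. This holds on flip instances with $d=n$, singleton ground blocks and coordinate alphabets of size at most $2n$.
\end{theorem}

\begin{proof}
Fix $k$ and let $G$ be a graph on $\br N$, with $N$ large. Put
\[
s=\Bigl\lfloor\frac{c\log_2N}{2k}\Bigr\rfloor,\quad
t=\Bigl\lceil\frac{50k}{c\delta}\Bigr\rceil,\quad
n=\bigl\lceil N^{(1-\delta/2)s}\bigr\rceil,\quad
K=\bigl\lfloor\tfrac12N^{\delta s/2}\bigr\rfloor .
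\]
Then $n\le N^s$ and $\ln K\ge(\delta/2)\ln n$. Draw independent uniform tuples $T_1,\dots,T_n\in\br N^s$. For $i,j\in\br n$, possibly equal, write $i\sim j$ if the vertices occurring in $T_i$ or $T_j$ form a clique of $G$.

Take $d=n$, singleton ground blocks, $l=K$ and $b=\lceil\log_2(n+1)\rceil$. Let the $j$-th coordinate of $z_i$ be the binary expansion of $i$ if $i\sim j$, and zero otherwise.

\emph{The planted case.} The number of tuples inside the planted clique is binomial with mean at least $2K$. It is therefore at least $K$ with probability $1-o(1)$. Let $S$ consist of $K$ such indices, and let $\w$ be uniform on $S$. Every coordinate of $Z$ in $S$ determines $\theta$, so \eqref{eq:flip} gives
\begin{equation}\label{eq:yes}
\OPT\ge K\ln K\ge\tfrac\delta2K\ln n .
\end{equation}

\emph{The null case.} The probability that some $t$ of the tuples together use at most $\delta st/4$ vertices is at most
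\[
n^t\,N^{\delta st/4}\,(st/N)^{st}\le\bigl(2stN^{-\delta/4}\bigr)^{st}=o(1).
\]
Let $\kappa=\lceil3\log_2N\rceil$. The probability that $G$ has two disjoint $\kappa$-sets with all edges between them is at most $N^{2\kappa}2^{-\kappa^2}=o(1)$. Suppose that neither event occurs. Since $\delta st/4\ge2\kappa$, there are then no two $t$-sets $I,J\subseteq\br n$ with $i\sim j$ for all $i\in I$ and $j\in J$. Otherwise we could choose disjoint $\kappa$-sets among the vertices used by $I$ and by $J$.

Fix a feasible $S$ and weights $\w$. Let $\deg(i)=|\{j\in S:i\sim j\}|$, and renumber the chains so that $\deg(1)\ge\deg(2)\ge\cdots$. We bound $\deg(i)$ by the counting argument of \cite{KST}. For $j\in S$, let $n_j$ be the number of chains among the first $i$ that are related to $j$. Pad this list with zeros to length $K$, and let $\bar n$ be its mean. No $t$ chains have $t$ common neighbours, so
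\[
\sum_j\binom{n_j}{t}\le t\binom it .
\]
By convexity $K(\bar n-t)_+^t\le t\,i^t$. Since $i\deg(i)\le K\bar n$ and $\deg(i)\le K$, we obtain
\begin{equation}\label{eq:deg}
\deg(i)\le K\min\{1,t/i\}+K(t/K)^{1/t}.
\end{equation}

The value zero contributes at most $1$ to the entropy of each coordinate of $Z$. Thus \eqref{eq:flip} gives
\[
f(S,\w)\le\ln n+K+\sum_{i=1}^n\deg(i)\,w_i\ln(1/w_i).
\]
We have $w_i\ln(1/w_i)\le2w_i\ln i+i^{-2}$, and $\min\{1,t/i\}\ln i\le\ln t$ because $t\ge3$. Together with \eqref{eq:deg}, this yields
\begin{equation}\label{eq:no}
\OPT\le\ln n+K+K(2\ln t+2)+K(t/K)^{1/t}\ln n\le K(2\ln t+4)
\end{equation}
for large $N$, since $t$ is fixed and $K\ge n^{\delta/2}$.

\emph{Conclusion.} Choose $c_1=c_1(c,\delta)>0$ so that $2\ln t+4\le\delta\ln k/(4c_1)$ for all $k\ge2$. By \eqref{eq:yes}, an algorithm with ratio $c_1\ln n/\ln k$ finds in the planted case a pair whose value is at least twice the bound \eqref{eq:no}. Running it twice and evaluating $f$ distinguishes the two cases with error at most $1/9+o(1)$. The total time is $O(N^{2ks})=O(N^{c\log_2N})$, which contradicts Hypothesis \ref{hyp}.
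\end{proof}

\section{A worst-case lower bound on the hypercube}\label{sec:worst}

We now start from an arbitrary formula and use only binary coordinates. We first convert a system of local tests into a flip instance, and then construct suitable tests.

\subsection{From tests to Markov chains}

Let $\Omega$ be a finite set of \textbf{sites} and $\Sigma$ a finite set of \textbf{labels}, with $M=|\Omega||\Sigma|\ge3$. A \textbf{test} consists of $\Delta$ distinct sites and a non-empty set of \textbf{accepted labelings} of those sites.

A cardinality constraint can enforce one label per site only on average. We therefore call $\xi:\Omega\times\Sigma\to[0,1]$ a \textbf{fractional labeling} if $\sum_{v,\sigma}\xi(v,\sigma)\le|\Omega|$. The \textbf{score} of a test under $\xi$ is
\[
\max_{a\text{ accepted}}\ \frac1\Delta\sum_{v}\xi(v,a(v)),
\]
where the sum runs over the sites of the test.

Let $r\ge2$ be an integer and $L=r\lceil4\ln M\rceil$. Given a distribution on tests, draw one independent test for each string $u\in\{0,1\}^L$, and let $\Omega_u$ be its set of sites. Define a binary flip instance as follows.
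\begin{itemize}
\item The coordinates are the triples $(v,\sigma,h)\in\Omega\times\Sigma\times\br L$.
\item The ground block of a site $v$ is $\{v\}\times\Sigma\times\br L$, and the budget is $l=L|\Omega|$.
\item There is one chain for each pair $(u,a)$, where $a$ is an accepted labeling of test $u$. It flips $(v,\sigma,h)$ exactly when $v\in\Omega_u$, $a(v)=\sigma$ and $u_h=1$.
\end{itemize}
In words, at each of its sites a chain writes the name of its test into the slot of its label.

\begin{lemma}[Encoding lemma]\label{lem:encode}
\begin{enumerate}
\item If some labeling of $\Omega$ is accepted by every test, then $\OPT\ge\Delta L/2$.
\item Suppose that, for each fixed fractional labeling, a random test has score greater than $1/r$ with probability at most $4^{-L}$. Then, with probability at least $0.99$,
\[
\OPT\le\ln n+2\Delta L/r.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, let $g$ be the labeling. Take $S=\{(v,g(v),h):v\in\Omega,\ h\in\br L\}$, and let $\w$ be uniform on the $2^L$ chains $(u,g|_{\Omega_u})$. Each non-zero $u$ with $v\in\Omega_u$ is an atom of $Z^{S_v}$ of mass $2^{-L}$. By \eqref{eq:flip},
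\[
f(S,\w)\ge\Delta(1-2^{-L})L\ln2\ge\Delta L/2 .
\]

For the second item, associate with each feasible $S$ the fractional labeling
\[
\xi_S(v,\sigma)=|\{h:(v,\sigma,h)\in S\}|/L.
\]
There are at most $(L+1)^M$ of these. For each one, the probability that at least $M$ sampled tests have score greater than $1/r$ is at most $(2^L)^M4^{-LM}$. Since $L\ge10$, a union bound shows that, with probability at least $0.99$, every $\xi_S$ has fewer than $M$ such tests. Assume that this holds.

Fix $S$ and $\w$, and let $(u,a)\sim\w$. Define $U=u$ if test $u$ has score greater than $1/r$ under $\xi_S$, and $U=\bot$ otherwise. Then $U$ takes at most $M$ values. Define $B_v=a(v)$ if $v\in\Omega_u$, and $B_v=\bot$ otherwise. The numbers $p_{v,\sigma}=\Pr[B_v=\sigma]$, for $v\in\Omega$ and $\sigma\in\Sigma$, sum to $\Delta$. Using $-(1-p)\ln(1-p)\le p$ and concavity,
\begin{equation}\label{eq:B}
\sum_vH(B_v)\le\sum_{v,\sigma}p_{v,\sigma}\ln\frac e{p_{v,\sigma}}\le\Delta\ln(eM).
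\end{equation}

If $B_v=\bot$, then $Z^{S_v}=0$. If $B_v=\sigma$ and $U\ne\bot$, then $Z^{S_v}$ is determined by $\sigma$ and $U$. If $B_v=\sigma$ and $U=\bot$, then $Z^{S_v}$ vanishes outside a fixed set of $L\xi_S(v,\sigma)$ bits. Hence
\[
H(Z^{S_v}\mid B_v)\le\sum_\sigma p_{v,\sigma}\ln M+L\sum_\sigma\Pr[B_v=\sigma,\,U=\bot]\,\xi_S(v,\sigma).
\]
Summing over $v$ and using the definition of $U$,
\[
\sum_vH(Z^{S_v}\mid B_v)\le\Delta\ln M+L\,\E\Bigl[\mathbf 1_{\{U=\bot\}}\sum_{v\in\Omega_u}\xi_S(v,a(v))\Bigr]\le\Delta\ln M+\frac{\Delta L}r .
\]
Combining this with \eqref{eq:flip} and \eqref{eq:B} gives $f(S,\w)\le\ln n+\Delta(1+2\ln M+L/r)$. Finally, $1+2\ln M\le L/r$.
\end{proof}

\subsection{Tests on ruled surfaces}

For the gap $r$ to be nearly as large as $\ln n$, the length of an accepted labeling must be nearly linear in $L$. We achieve this with tests supported on a curve of lines, where only one of the two degrees grows with $L$.

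Let $\varphi$ be a 3CNF formula with at most $N$ variables and clauses, where $N$ is sufficiently large, and let $2\le r\le N$. Put $\mu=\lceil\log_2N\rceil$ and identify the variables with points of $\{0,1\}^\mu$. Take $\gamma$ and $C$ from Theorem \ref{thm:known}. Let $\F$ be a prime field of size $q\in[N^{10C},2N^{10C}]$, and set
\[
\Omega=\F^\mu,\qquad\Sigma=\F,\qquad D=\lceil4L/\gamma\rceil .
\]
Both $L$ and $D$ are $\Theta(r\ln^2N)$. In particular, $D\le N^2$. Fix distinct $\tau_1,\dots,\tau_{3D}\in\F$, and let $T$ be the set of remaining field elements, so that $|T|\ge q/2$.

A test is drawn in three steps.
\begin{enumerate}
\item Choose $D$ independent uniform clauses, and list their variables as $y_1,\dots,y_{3D}$.
\item Choose a uniform polynomial curve $A:\F\to\F^\mu$ of degree less than $4D$ subject to $A(\tau_i)=y_i$ for all $i$. Independently, choose a uniform curve $A'$ of degree less than $4D$. Put $\Phi(\tau,s)=A(\tau)+sA'(\tau)$.
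\item Start again unless $\Phi$ is injective on $T\times\F$.
\end{enumerate}
The sites of the test are the $\Delta=|T|q$ points of $\Phi(T\times\F)$. Call a polynomial $p(\tau,s)$ \textbf{accepted} if
\[
\deg_\tau p\le4D\mu,\qquad\deg_sp\le\mu,
\]
and the values $p(\tau_i,0)$ are Boolean and satisfy the $D$ chosen clauses. The accepted labelings are the maps $\Phi(\tau,s)\mapsto p(\tau,s)$ for accepted $p$. At least one exists, by interpolation.

Before the conditioning in step 3, the pairs $(A(\tau),A'(\tau))$ with $\tau\in T$ are uniform and $D$-wise independent. Two given points of $T\times\F$ thus collide with probability $q^{-\mu}$. So step 3 conditions on an event of probability at least $1-q^{4-\mu}\ge1/2$.

\begin{lemma}[Decomposition of a fractional labeling]\label{lem:list}
For every fractional labeling $\xi$ there are polynomials $g_1,\dots,g_J$ on $\F^\mu$ of total degree at most $\mu$, with $J\le4N^{4C}$, and a function $\zeta:\Omega\times\F\to[0,1]$ such that
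\begin{equation}\label{eq:list}
\xi(v,\sigma)\le\zeta(v,\sigma)+\sum_{j=1}^J\mathbf 1_{\{\sigma=g_j(v)\}}
\end{equation}
and $\E_{a,a'}\Lambda(a,a')\le3N^{-2}$, where
\[
\Lambda(a,a')=\max_{\deg p\le\mu}\E_{s\in\F}\,\zeta(a+sa',p(s)).
\]
\end{lemma}

\begin{proof}
Let $W$ be the set of sites with $\sum_\sigma\xi(v,\sigma)>N^2$. It has density at most $N^{-2}$. Put $\epsilon=N^{-4}$ and $\eta=\epsilon^C/4$.

Start with $\xi'=\xi\mathbf 1_{\{v\notin W\}}$. While some polynomial $g$ of degree at most $\mu$ has $\E_v\xi'(v,g(v))\ge\eta$, add $g$ to the list and set $\xi'$ to zero on its graph. Each step removes mass at least $\eta|\Omega|$, so there are at most $1/\eta=4N^{4C}$ steps. At the end, \eqref{eq:list} holds with $\zeta=\mathbf 1_{\{v\in W\}}+\xi'$. It remains to show that
\begin{equation}\label{eq:res}
\E_{a,a'}\max_{\deg p\le\mu}\E_s\,\xi'(a+sa',p(s))\le2N^{-2}.
\end{equation}

Suppose not. Define a random function $G:\Omega\to\F$ independently at each site. Choose each value $\sigma$ with probability $\xi'(v,\sigma)/N^2$, and with the remaining probability choose a uniform value. Then $\E\agr(G)\ge2\epsilon$, so $\agr(G)\ge\epsilon$ with probability at least $\epsilon$.

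A fixed polynomial of degree at most $\mu$ has expected agreement at most $\eta+1/q\le\epsilon^C/2$ with $G$. By Hoeffding's inequality, its agreement reaches $\epsilon^C$ with probability at most
\[
\exp(-q^\mu\epsilon^{2C}/2)\le\exp(-q^{\mu-1}).
\]
There are at most $q^{4^\mu}$ such polynomials, and $q^{4^\mu}\exp(-q^{\mu-1})<\epsilon$. Hence some $G$ has $\agr(G)\ge\epsilon$ and agreement below $\epsilon^C$ with all of them. This contradicts Theorem \ref{thm:known}\eqref{it:LDT} and proves \eqref{eq:res}.
\end{proof}

\begin{lemma}[Completeness and soundness]\label{lem:tests}
If $\varphi$ is satisfiable, some labeling of $\Omega$ is accepted by every test. If $\varphi$ is $\gamma$-unsatisfiable, then for each fractional labeling a random test has score greater than $1/r$ with probability at most $4^{-L}$.
\end{lemma}

\begin{proof}
If $\varphi$ is satisfiable, let $g$ be a multilinear extension of a satisfying assignment. Then $g\circ\Phi$ is accepted by every test.

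Now suppose that $\varphi$ is $\gamma$-unsatisfiable. Fix $\xi$ and apply Lemma \ref{lem:list}. We bound two bad events, working before the conditioning in step 3.

First, let $\overline\Lambda$ be the average of $\Lambda(A(\tau),A'(\tau))$ over $\tau\in T$. Expand $\overline\Lambda^{\,D}$ as an average over $D$-tuples from $T$. Since $\Lambda\in[0,1]$ and the lines are $D$-wise independent, a tuple with $\nu$ distinct entries contributes at most $(3N^{-2})^\nu$ in expectation. Each entry of a uniform tuple repeats an earlier one with conditional probability at most $D/|T|$. Therefore
\[
\E\,\overline\Lambda^{\,D}\le\bigl(3N^{-2}+D/|T|\bigr)^D\le(4N^{-2})^D,
\qquad
\Pr\Bigl[\overline\Lambda\ge\frac1{2N}\Bigr]\le(8/N)^D .
\]

Second, if $g_j\circ\Phi$ is accepted, then the fixed assignment $y\mapsto\mathbf 1_{\{g_j(y)=1\}}$ satisfies all $D$ chosen clauses. The probability that this happens for some $j$ is at most $J(1-\gamma)^D\le Je^{-4L}$.

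Suppose that neither event occurs, and let $p$ be accepted. Each $p-g_j\circ\Phi$ is a non-zero polynomial of total degree at most $5D\mu$. By the Schwartz--Zippel lemma, it vanishes on at most a $10D\mu/q$ fraction of $T\times\F$. Then \eqref{eq:list} gives
\[
\E_{\tau\in T,\,s\in\F}\ \xi\bigl(\Phi(\tau,s),p(\tau,s)\bigr)\le\overline\Lambda+\frac{10JD\mu}q\le\frac1N\le\frac1r .
\]
After conditioning, the failure probability is at most $2(8/N)^D+2Je^{-4L}$. This is at most $4^{-L}$ for large $N$, because $D\ge4L$, $J\le4N^{4C}$ and $L=\Omega(\ln^2N)$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[Gap reduction]\label{thm:worst}
Let $N$ be sufficiently large and let $2\le r\le N$ be an integer. A randomized reduction maps each 3CNF formula $\varphi$ of size at most $N$, in expected time $\exp(O(r\ln^5N))$, to a binary flip instance and a number $\Gamma\ge r$ such that
\[
r\le\ln n\le\ln(nd)=O(r\ln^5N)
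\]
and the following hold.
\begin{enumerate}
\item If $\varphi$ is satisfiable, then $\OPT\ge\Gamma$.
\item If $\varphi$ is $\gamma$-unsatisfiable, then $\OPT\le6\Gamma/r$ with probability at least $0.99$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply the encoding to the tests above, and put $\Gamma=\Delta L/2$. We have
\[
d=Lq^{\mu+1},\qquad 2^L\le n\le2^Lq^{(\mu+1)(4D\mu+1)}.
\]
This gives the bounds on the size. It also gives the running time, since all candidate polynomials can be enumerated. Moreover $\ln n\le q\le\Delta L/r$. Both items now follow from Lemmas \ref{lem:encode} and \ref{lem:tests}.
\end{proof}

\begin{corollary}\label{cor:worst}
Fix $\varepsilon\in(0,1)$, and consider randomized algorithms for binary flip instances.
\begin{enumerate}
\item Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,N})$, no polynomial or quasi-polynomial time algorithm has ratio $(\ln n)^{1-\varepsilon}$.
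\item Unless $\mathrm{NP}\subseteq\bigcap_{\beta>0}\mathrm{BPTIME}(2^{N^\beta})$, this ratio is not achievable even in time $\exp\exp\bigl((\ln(nd))^{\varepsilon/12}\bigr)$, and no polynomial-time algorithm has ratio $\ln n/(\ln\ln n)^6$.
\end{enumerate}
\end{corollary}

\begin{proof}
An algorithm with ratio $o(r)$ on the instances of Theorem \ref{thm:worst} solves the problem in Theorem \ref{thm:known}\eqref{it:PCP}: we evaluate $f$ at its output and compare with $7\Gamma/r$.

Take $r=\lceil(\ln N)^{6/\varepsilon}\rceil$. The instance has quasi-polynomial size, and
\[
(\ln n)^{1-\varepsilon}=O(r^{1-\varepsilon}\ln^5N)=o(r).
\]
This proves the first item. For the same $r$ we have $(\ln(nd))^{\varepsilon/12}=O((\ln N)^{11/12})$, so the running time in the second item is $\exp(N^{o(1)})$.

For the last assertion take $r=\lceil N^\beta\rceil$, with $\beta\in(0,1)$ arbitrarily small. Then $\ln\ln n\ge\beta\ln N$, so $\ln n/(\ln\ln n)^6=O(r/\ln N)$. A polynomial-time algorithm runs in time $\exp(O(N^\beta\ln^5N))$ on these instances.
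\end{proof}

\begin{remark}
For product $\pi$ and large $n$, Theorem \ref{thm:alg} with $k=\lceil\exp(45(\ln n)^\varepsilon)\rceil$ attains ratio $(\ln n)^{1-\varepsilon}$ using $\exp\exp(O((\ln n)^\varepsilon))\,\mathrm{poly}(d)$ evaluations. This has the same doubly exponential form as the lower bound. In polynomial time, our bounds for binary coordinates differ by a power of $\ln\ln n$. The exact order in Theorem \ref{thm:planted} relies on larger alphabets and on Hypothesis \ref{hyp}.
\end{remark}

\section{Non-product stationary distributions}\label{sec:nonproduct}

Under a correlated stationary distribution, one coordinate can store information about the next move of another. This makes the problem much harder, even without the minimax over a family.

\begin{theorem}[Hardness for a single chain]\label{thm:nonproduct}
Let $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm has ratio $d^{1-\varepsilon}$ for general positive $\pi$. This holds for $n=1$, $m=2$ and reversible chains, on instances of polynomial description length for which $f$ can be evaluated in polynomial time.
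\end{theorem}

\begin{proof}
Let $G$ be a graph on $\br d$ without isolated vertices. This can be arranged, without changing the independence number $\alpha(G)$, by adding a vertex adjacent to all others.

Each coordinate consists of a memory cell in $\br d\times\{0,1,*\}$ and a one-bit register. For $v\in\br d$ and $a\in\{0,1\}$, let $\omega^{v,a}$ be the memory configuration equal to $(v,a)$ at the neighbours of $v$ and to $(v,*)$ elsewhere. These $2d$ configurations are distinct.

Under $\pi$, the registers are uniform and independent of the memory. With probability $1-\eta$ the memory is a uniformly chosen $\omega^{v,a}$, and with probability $\eta$ it is uniform over all configurations. The chain $P$ keeps the memory fixed. If the memory is $\omega^{v,a}$, it adds $a$ modulo $2$ to register $v$, and otherwise it does nothing. Thus $P$ is a $\pi$-preserving involution, so it is reversible and $H(P)=0$. Only $d$ memory configurations cause a move, so the projected entropy rates can be computed in polynomial time. We take $V_1=\br d$ and $l=d$.

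Let $\iso(A)$ be the number of isolated vertices of the induced graph $G[A]$. Condition on the first branch of the mixture defining $\pi$. The state of a non-empty block $A$ then reveals $v$. Its next state is determined unless $v\in A$ and $A$ contains no neighbour of $v$, in which case one fair bit is unknown. The conditional entropy rate is therefore $\iso(A)\ln2/d$.

Conditioning on the branch changes the entropy rate by at most the binary entropy $h(\eta)$, and the increment takes at most $d+1$ values. Hence
\begin{equation}\label{eq:iso}
\Bigl|f(S)-\frac{\ln2}d\bigl(\iso(S)+\iso(\br d\setminus S)\bigr)\Bigr|\le2h(\eta)+2\eta\ln(d+1).
\end{equation}
With $\eta=d^{-2}$, the right side is $o(1/d)$. The isolated vertices of an induced subgraph form an independent set, and $\iso(S)=|S|$ when $S$ is independent. Consequently
\[
\alpha(G)-o(1)\le\frac{d}{\ln2}\,\OPT\le2\alpha(G)+o(1).
\]
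Ratio $d^{1-\varepsilon}$ would thus approximate $\alpha(G)$ within $3d^{1-\varepsilon}$ for large $d$. The claim follows from Theorem \ref{thm:known}\eqref{it:IS}.
\end{proof}

\begin{remark}[Failure of submodularity]
Let $G$ be the path with edges $\{1,3\}$ and $\{2,3\}$, and let $\eta\to0$. By \eqref{eq:iso}, the values of $3f/\ln2$ at $\emptyset,\{1\},\{2\},\{1,2\}$ tend to $0,1,1,3$. For small $\eta>0$ we therefore have
\[
f(\{1\})+f(\{2\})<f(\emptyset)+f(\{1,2\}).
\]
So \cite[Lemma 6.1]{LC} does not hold for every positive $\pi$. It does hold for product $\pi$, and the duality theorem of \cite{LC} does not depend on it.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45 (1998).

\bibitem{ASa} S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. \emph{J. ACM} 45 (1998).

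\bibitem{ASu} S. Arora and M. Sudan. Improved low-degree testing and its applications. \emph{Combinatorica} 23 (2003).

\bibitem{BS} P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. \emph{Inform. and Comput.} 96 (1992).

\bibitem{BC} A. Bristiel and P. Caputo. Entropy inequalities for random walks and permutations. arXiv:2109.06009.

\bibitem{BF} N. Buchbinder and M. Feldman. Deterministic algorithms for submodular maximization problems. \emph{ACM Trans. Algorithms} 14 (2018).

\bibitem{CWW} M. C. H. Choi, Y. Wang and G. Wolfer. Geometry and factorization of multivariate Markov chains with applications to MCMC acceleration and approximate inference. arXiv:2404.12589.

\bibitem{Egger} M. Egger, R. Bitar, A. Wachter-Zeh, D. G\"und\"uz and N. Weinberger. Capacity-maximizing input symbol selection for discrete memoryless channels. arXiv:2407.01263.

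\bibitem{HKSS} P. Harsha, M. Kumar, R. Saptharishi and M. Sudan. An improved line-point low-degree test. \emph{Proc. FOCS} (2024).

\bibitem{Hastad} J. H\aa stad. Clique is hard to approximate within $n^{1-\varepsilon}$. \emph{Acta Math.} 182 (1999).

\bibitem{KST} T. K\H{o}v\'ari, V. T. S\'os and P. Tur\'an. On a problem of K. Zarankiewicz. \emph{Colloq. Math.} 3 (1954).

\bibitem{LC} Z. Lai and M. C. H. Choi. Information-theoretic minimax and submodular optimization algorithms for multivariate Markov chains. arXiv:2511.00769.

\bibitem{LC2} Z. Lai and M. C. H. Choi. Information-theoretic coordinate subset and partition selection of multivariate Markov chains via submodular optimization. arXiv:2503.23340.

\bibitem{MRS} P. Manurangsi, A. Rubinstein and T. Schramm. The strongish planted clique hypothesis and its consequences. \emph{Proc. ITCS} (2021).

\bibitem{MFK} S. Mitra, M. Feldman and A. Karbasi. Submodular + concave. arXiv:2106.04769.

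\bibitem{Oord} A. van den Oord, Y. Li and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748.

\bibitem{Poole} B. Poole, S. Ozair, A. van den Oord, A. Alemi and G. Tucker. On variational bounds of mutual information. \emph{Proc. ICML} (2019).

\bibitem{Z96} D. Zuckerman. On unapproximable versions of NP-complete problems. \emph{SIAM J. Comput.} 25 (1996).

\bibitem{Z07} D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory Comput.} 3 (2007).

\end{thebibliography}

\end{document}
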